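\documentclass[abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{ex}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\cxx}{\mathbf{x}^{\widehat{\mathrm{II}}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathsf{P}}

\begin{document}
\title{Sparse Fast DCT of Arbitrary Length with Nearly Minimal Sampling for Vectors with Short Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\x\in\RR^N$ vanish outside an unknown interval of length $m$, and let a bound $M\geq m$ be known. For any $\eps\in[M^{-2/5},1]$ we give a deterministic algorithm that recovers $\x$ from at most $(1+\eps)M+\OO(M^{3/5})$ adaptively chosen entries of its exact DCT-II. It needs $\OO(\eps^{-3/2}M\log 2m)$ operations of exact real arithmetic, with trigonometric functions at unit cost. The length $N$ is arbitrary, neither bound depends on it, and no non-cancellation condition is imposed. Every correct deterministic algorithm needs at least $M$ samples. A variant with runtime $\OO(\eps^{-3/2}M\log 2M)$ and the same sampling bound amplifies noise in the data by a factor that is at most polynomial in $N$.
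\end{abstract}
\textbf{Keywords.}\quad discrete cosine transform, deterministic sparse DCT, short support, sampling complexity
\newline
\textbf{AMS Subject Classification.}\quad 65T50, 42A38, 65Y20.

\section{Introduction}
A vector whose nonzero entries lie in a short interval can be computed from a small part of its Fourier or cosine transform. For the DFT of length $N=2^J$, Plonka and Wannenwetsch \cite{PW} recover a vector with known support length $m$ from fewer than $4m$ exact samples in $\OO(m\log m)$ time. The discrete cosine transform of type II (DCT-II) is harder to treat, since periodization can fold the support onto its own reflection, and entries may then cancel. Bittens and Plonka gave two algorithms for it, both for $N=2^J$. The first \cite{BP1} needs no bound on $m$ but has restrictive non-cancellation assumptions, and takes $\OO(m\log m\log\frac{2N}{m})$ time. The second \cite{BP2} assumes that a bound $M\geq m$ is known and that, for even $m$, the first and last nonzero entries do not sum to zero. By \cite[Theorem 4.2]{BP2} it takes
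\[
 \OO\Big(M\log M+m\log\frac NM\Big)\text{ operations}\qquad\text{and}\qquad \OO\Big(M+m\log\frac NM\Big)\text{ samples},
\]
and its first step already reads at least $2M$ samples. One can also ignore the interval structure and use Prony's method in the Chebyshev basis \cite{LS,PT}. This works for every $N$ with $2M$ samples, but it has to solve a structured linear system, for which the usual fast solvers take $\OO(M\log^2M)$ operations.

In this paper we improve both bounds of \cite{BP2} and remove its assumptions on $N$ and on cancellation. For every $\eps\in[M^{-2/5},1]$ we recover $\x$ from exact data with
\[
 \OO\big(\eps^{-3/2}M\log 2m\big)\text{ operations}\qquad\text{and}\qquad (1+\eps)M+\OO\big(M^{3/5}\big)\text{ samples},
\]
see Theorems \ref{thm:main} and \ref{thm:output}. For fixed $\eps$ the runtime is thus $\OO(M\log 2m)$, whatever $N$ is. At least $M$ samples are necessary, so the leading constant $1$, approached as $\eps\to0$, is optimal. To our knowledge, no earlier deterministic sparse DCT has $\OO(M\log M)$ runtime with fewer than $2M$ samples, even for $N=2^J$.

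The main idea is to replace periodization by an arithmetic progression of samples whose step is the inverse, modulo $2N$, of a prime $p\approx(1+\eps)M$. Such a progression consists of pairs of neighboring samples placed almost uniformly. The pairs reveal the approximate position of the support, and the same samples, read in their arithmetic order, form a system that can be solved quickly.

Several ingredients are known. Dilation by a unit modulo the transform length is standard in randomized sparse FFTs, see \cite{HIKP}. Locating a cluster of frequencies from samples near a large one appears in \cite{PW,CKPS}, and the arccosine of a ratio of samples is used in \cite{GGRRW}. Roth and Vontobel \cite{RV} showed that, for Reed--Solomon codes, about $(1+1/\ell)M$ syndromes determine a burst error of length $M$ up to a list of size $\ell$; fast list decoders based on folding are given in \cite{LLMWX}. We also produce a short list, and then resolve it adaptively by a tournament of the kind used in density estimation \cite{DL}. Our linear solver adapts \cite{KL,BS}.

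\subsection{Notation and Problem Statement}
Let $1\leq M\leq N$ be integers and $I_{a,b}\coloneqq\{a,\dotsc,b\}$. The \emph{support length} $m$ of $\x=(x_l)_{l=0}^{N-1}\in\RR^N$ is the length of a shortest interval outside which $\x$ vanishes, with $m\coloneqq1$ for $\x=\mathbf 0$. For $\uu\in\RR^N$ put
\[
 \theta_l\coloneqq\frac{(2l+1)\pi}{2N},\qquad F_\uu(k)\coloneqq\sum_{l=0}^{N-1}u_l\cos(k\theta_l),\quad k\in\ZZ.
\]
The orthogonal DCT-II of $\x$ is $\cxx\coloneqq(\alpha_kF_\x(k))_{k=0}^{N-1}$, where $\alpha_0=\sqrt{1/N}$ and $\alpha_k=\sqrt{2/N}$ for $k\geq1$. We have
\begin{equation}\label{eq:sym}
 F_\uu(-k)=F_\uu(k),\qquad F_\uu(k+2N)=-F_\uu(k),\qquad F_\uu(N)=0.
\end{equation}

Our task is to compute $\x$, given $M\geq m$ and access to the entries of $\cxx+\bfeta$. The data are \emph{exact} if $\bfeta=\mathbf 0$. Let $y(k)$ be the $k$th entry divided by $\alpha_k$, and extend $y$ to $\ZZ$ by the rules (\ref{eq:sym}). Each value of $y$ then costs at most one sample, and
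\[
 |y(k)-F_\x(k)|\leq\sigma\coloneqq\sqrt N\,\|\bfeta\|_\infty\qquad\text{for all }k\in\ZZ.
\]
The algorithms do not need to know $\sigma$.

We charge unit cost for reading a sample, for exact real arithmetic and comparisons, for rounding and index arithmetic, and for $\sqrt{\cdot}$, $\cos$, $\sin$ and $\arccos$. Complex numbers are stored as pairs of reals. A vector is output as an interval together with the entries in it. All $\OO$-constants are absolute.

Let $\PP(n)\geq n$ bound the cost of multiplying two polynomials of degree less than $n$, where $\PP(n)/n$ is nondecreasing and $\PP(2n)=\OO(\PP(n))$. One can take $\PP(n)=\OO(n\log2n)$, using either FFTs or real fast cosine transforms, cf.\ \cite{BT}. A polynomial of degree less than $n$ can be evaluated at $n$ points in geometric progression with $\OO(\PP(n))$ operations by the \emph{chirp transform} \cite{Bl,BS}.

\subsection{Outline of the Paper}
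Section \ref{sec:prog} constructs the sampling progression and bounds the conditioning of the associated interpolation problems. Section \ref{sec:proc} shows how to locate the support approximately, which requires two cases, and how to compute and compare candidate vectors. Section \ref{sec:alg} contains the algorithms, their complexity and the lower bound. Noisy data are treated in Section \ref{sec:noise}.

\section{Properties of the Sampling Progression}\label{sec:prog}
Fix $\eps\in[M^{-2/5},1]$ and consider the first $24$ primes larger than $\max\{(1+\eps)M,100\}$. If one of them does not divide $N$, let $p$ be such a prime and set $\delta\coloneqq1$. Otherwise let $p$ be the smallest of them and set $\delta\coloneqq p$. In the latter case
\begin{equation}\label{eq:large}
 N\geq p^{24}.
\end{equation}
For $N=2^J$ we always have $\delta=1$. By \cite[Theorem 1]{BHP}, the interval $[t-t^{0.525},t]$ contains a prime for all sufficiently large $t$. Hence
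\begin{equation}\label{eq:p}
 (1+\eps)M<p\leq(1+\eps)M+\OO(M^{3/5}),
\end{equation}
and sieving this short range finds the $24$ primes with $\OO(M)$ operations.

\begin{lem}\label{lem:step}
With $\OO(\log p)$ operations one can find integers $s,a$ such that
\begin{equation}\label{eq:step}
 sp=\delta+2Na,\qquad \gcd(s,2N)=1,\qquad p\nmid a.
\end{equation}
\end{lem}
\begin{proof}
If $\delta=1$, then $\gcd(p,2N)=1$, and the Euclidean algorithm solves $sp-2Na=1$. The other two properties follow from this equation. If $\delta=p$, consider $s=1+2Na/p$ for $a\in\{1,2\}$. Every prime divisor of $2N$ other than $p$ divides $2N/p$, so it does not divide $s$. Since $2(1+2N/p)-(1+4N/p)=1$, at least one of the two values of $s$ is not divisible by $p$ either.
\end{proof}

We will read $y(sj)$ for $j\in I_{0,p}$. By (\ref{eq:sym}) and (\ref{eq:step}),
\begin{equation}\label{eq:pairs}
 y(sj-\delta)=(-1)^a\,y(s(p-j)),\qquad \Big|sj-\frac\delta2-\frac{2Naj}{p}\Big|\leq\frac\delta2,\qquad j\in I_{0,p-1}.
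\end{equation}
So these $p+1$ samples provide $p$ pairs $y(sj-\delta),y(sj)$, one near each point of the grid $\frac{2N}{p}\ZZ$ modulo $2N$.

\begin{ex}
For illustration take $N=32$ and the small prime $p=7$. Then $s=55$ and $a=6$. Reduced by (\ref{eq:sym}), the indices $sj$, $j\in I_{0,7}$, are $0,9,18,27,28,19,10,1$. They form the pairs $\{0,1\}$, $\{9,10\}$, $\{18,19\}$, $\{27,28\}$ around the grid points $0$, $\frac{64}7$, $\frac{128}7$, $\frac{192}7$.
\end{ex}

Set $z_l\coloneqq e^{\ii s\theta_l}$ and $c_l\coloneqq\cos(s\theta_l)$. As $\gcd(s,4N)=1$, the numbers $z_l,\bar z_l$, $l\in I_{0,N-1}$, are exactly the $2N$ roots of $z^{2N}=-1$. Their mutual distances are at least $2/N$, and the $c_l$ are pairwise distinct. With the Chebyshev polynomials $T_j$ we have $F_\uu(sj)=\sum_lu_lT_j(c_l)$. The Chebyshev coefficients of a polynomial $q$ are at most $2\max_{[-1,1]}|q|$ in modulus, so
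\begin{equation}\label{eq:dual}
 \Big|\sum_{l}u_l\,q(c_l)\Big|\leq2n\,\max_{[-1,1]}|q|\,\max_{0\leq j<n}|F_\uu(sj)|\qquad\text{if }\deg q<n.
\end{equation}
Taking Lagrange polynomials for $q$ gives the following fact.

\begin{lem}\label{lem:unique}
If $\uu\in\RR^N$ has at most $n$ nonzero entries and $F_\uu(sj)=0$ for $j\in I_{0,n-1}$, then $\uu=\mathbf 0$.
\end{lem}

For the rest of this section and in Section \ref{sec:proc} we assume $N>p$. In particular, $N\geq\delta p$. A \emph{window} is an interval $W\subset I_{0,N-1}$ of length $p$. The nodes belonging to a window are close to the vertices of a regular polygon, which yields the next estimates.

\begin{lem}\label{lem:products}
Let $W$ be a window, $l\in W$ and $|z|=1$. Then
\[
 \prod_{n\in W}|z-z_n|\leq p^3,\qquad \prod_{n\in W\setminus\{l\}}|z-z_n|\leq p^3,\qquad \prod_{n\in W\setminus\{l\}}|z_l-z_n|\geq p^{-2}.
\]
If $z^{2N}=-1$ and $z\neq z_n$ for all $n\in W$, then $\prod_{n\in W}|z-z_n|\geq2/(Np^2)$.
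\end{lem}
\begin{proof}
By (\ref{eq:step}), $s\theta_n=(2n+1)\pi a/p+\delta\theta_n/p$. Replace the last $\theta_n$ by the mean of $(\theta_n)_{n\in W}$, and call the resulting point of the unit circle $\zeta_n$. Since $p\nmid a$, the $\zeta_n$, $n\in W$, form a regular $p$-gon. The angle between $z_n$ and $\zeta_n$ is less than $\pi\delta/(2N)\leq\pi/(2p)$.

Let $\zeta_h$ be a vertex nearest to $z$, at angle $t\leq\pi/p$. Then
\[
 \prod_{n\neq h}|z-\zeta_n|=\frac{\sin(pt/2)}{\sin(t/2)}\in\Big[\frac{2p}\pi,\,p\Big].
\]
For each $d\in I_{1,(p-1)/2}$ there are two vertices $d$ steps away from $\zeta_h$. They satisfy $|z-\zeta_n|\geq2(2d-1)/p$, and therefore
\[
 1-t_d\leq\frac{|z-z_n|}{|z-\zeta_n|}\leq1+t_d,\qquad t_d\coloneqq\frac{\pi}{4(2d-1)}.
\]
We have $2\sum_dt_d\leq\frac\pi2(1+\frac12\ln p)$, and $1-t_d\geq e^{-2t_d}$ because $t_d\leq\pi/4$. The product of all these ratios thus lies between $e^{-\pi}p^{-\pi/2}\geq\frac1{24}p^{-2}$ and $e^{\pi/2}p^{\pi/4}\leq5p$. As $p>100$, this gives
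\[
 p^{-2}\leq\prod_{n\neq h}|z-z_n|\leq5p^2.
\]
The first bound follows from $|z-z_h|\leq2$. For the second, note that $|z-z_h|/|z-z_l|\leq\frac{3\pi/2}{2-\pi/2}<11$ if $l\neq h$. For the third, $z=z_l$ implies $h=l$. The last follows from $|z-z_h|\geq2/N$.
\end{proof}

\begin{lem}\label{lem:cond}
Let $\uu\in\RR^N$.
\begin{enumerate}
\item[(i)] If $\uu$ is supported in a window, then $\|\uu\|_1\leq Np^{13}\max_{0\leq j<p}|F_\uu(sj)|$.
\item[(ii)] If $\uu$ is supported in the union of two windows, then $\|\uu\|_1\leq N^3p^{23}\|\uu\|_*$, where
\[
 \|\uu\|_*\coloneqq\max_{0\leq j<2p}|F_\uu(sj)|.
\]
\end{enumerate}
\end{lem}
\begin{proof}
For a window $W$ and $l\in W$ let $L_{W,l}(c)\coloneqq\prod_{n\in W\setminus\{l\}}\frac{c-c_n}{c_l-c_n}$. For $z=e^{\ii t}$ we have $2|\cos t-c_n|=|z-z_n|\,|\bar z-z_n|$. Lemma \ref{lem:products} and $|\bar z_l-z_l|\leq2$ give
\[
 \max_{[-1,1]}|L_{W,l}|\leq\frac{p^6}{p^{-2}\cdot(Np^2)^{-1}}=Np^{10}.
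\]
Applying (\ref{eq:dual}) with $q=L_{W,l}$ and summing over $l\in W$ proves (i).

For (ii) let the windows be $W,W'$ and, by symmetry, let $l\in W$. If $l\in W'$, take $q=L_{W,l}L_{W',l}$. Otherwise take $q(c)=L_{W,l}(c)\prod_{n\in W'}\frac{c-c_n}{c_l-c_n}$; by Lemma \ref{lem:products} the last product is at most $p^6(Np^2/2)^2$ in modulus on $[-1,1]$. In both cases $\deg q<2p$, $q(c_l)=1$, $q$ vanishes at all other nodes of $W\cup W'$, and $\max_{[-1,1]}|q|\leq N^3p^{20}$. By (\ref{eq:dual}), $|u_l|\leq4N^3p^{21}\|\uu\|_*$. Summing over at most $2p$ indices proves (ii).
\end{proof}

\section{Sparse DCT Procedures}\label{sec:proc}
Fix an interval $I=I_{\mu,\mu+M-1}\subset I_{0,N-1}$ containing the support of $\x$, and set
\[
 \theta_*\coloneqq\frac\pi N\Big(\mu+\frac M2\Big),\quad \rho\coloneqq\frac{\pi M}{2N},\quad D\coloneqq p-M+1,\quad \kappa\coloneqq\sqrt{\frac pD},\quad \Gamma\coloneqq32\kappa\rho.
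\]
Then $|\theta_l-\theta_*|\leq\rho$ for $l\in I$. By (\ref{eq:p}), $D>\eps M$ and $1\leq\kappa\leq\sqrt{2/\eps}$. We call $I$ \emph{regular} if $\theta_*$ has distance greater than $\Gamma$ from $\frac\pi\delta\ZZ$, and \emph{singular} otherwise.

We do not know which case occurs, so we compute two estimates of $\theta_*$ for each. The procedures can be run on any data. We prove that one of the four estimates is within $\Gamma$ of $\theta_*$ provided that
\begin{equation}\label{eq:snr}
 \x\neq\mathbf 0\qquad\text{and}\qquad\sigma\leq N^{-3}\|\x\|_\infty.
\end{equation}
We use three commuting operators on sequences $g\colon\ZZ\to\RR$,
\[
 S_0g(k)\coloneqq\tfrac{g(k-\delta)+g(k)}2,\qquad S_1g(k)\coloneqq\tfrac{g(k-\delta)-g(k)}2,\qquad \Delta g(k)\coloneqq\tfrac{g(k-1)+g(k+1)}2.
\]

\subsection{Case 1: Regular Position}
For $\uu$ supported in $I$ and an entire function $\varphi$ that is real on $\RR$, write
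\[
 G_\uu(\tau)\coloneqq\sum_{l\in I}u_le^{\ii\tau\theta_l},\qquad \|\uu\|_G\coloneqq\sup_{\tau\in\RR}|G_\uu(\tau)|,\qquad \varphi\uu\coloneqq(\varphi(\theta_l)u_l)_l.
\]
The function $|G_\uu|$ has period $2N$, and $\|\uu\|_G\geq\|\uu\|_\infty$. With $\varphi_0(\theta)\coloneqq\cos(\delta\theta/2)$ and $\varphi_1(\theta)\coloneqq\sin(\delta\theta/2)$, the addition theorems give
\begin{equation}\label{eq:ops}
 S_0F_\uu(k)=\operatorname{Re}G_{\varphi_0\uu}\big(k-\tfrac\delta2\big),\qquad
 S_1F_\uu(k)=\operatorname{Im}G_{\varphi_1\uu}\big(k-\tfrac\delta2\big),\qquad
 \Delta F_\uu=F_{(\cos)\uu}.
\end{equation}

\begin{lem}\label{lem:bernstein}
Let $\uu$ be supported in $I$. Then
\begin{enumerate}
\item[(i)] $|G_\uu|$ is Lipschitz continuous with constant $\rho\|\uu\|_G$,
\item[(ii)] $\|\varphi\uu\|_G\leq\|\uu\|_G\sum_{r\geq0}|\varphi^{(r)}(\theta_*)|\rho^r/r!$,
\item[(iii)] $\|\uu\|_G\leq\kappa\max_{b\in I_{0,p-1}}|G_\uu(2Nb/p)|$.
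\end{enumerate}
\end{lem}
\begin{proof}
The function $g(\tau)\coloneqq e^{-\ii\tau\theta_*}G_\uu(\tau)$ is an exponential sum with frequencies in $[-\rho,\rho]$. Bernstein's inequality, $\sup|g'|\leq\rho\sup|g|$, gives (i). Iterating it shows $\|((\theta_l-\theta_*)^ru_l)_l\|_G\leq\rho^r\|\uu\|_G$, and (ii) follows by Taylor expansion.

For (iii) let $P(t)\coloneqq\sum_{n=0}^{M-1}u_{\mu+n}e^{\ii nt}$, so that $|G_\uu(\tau)|=|P(\pi\tau/N)|$. Consider the de la Vall\'ee Poussin kernel
\[
 R(t)\coloneqq\frac1D\Big(\sum_{n=0}^{p-1}e^{\ii nt}\Big)\Big(\sum_{n=0}^{D-1}e^{-\ii nt}\Big).
\]
Its coefficients equal $1$ on $I_{0,M-1}$ and vanish outside $I_{M-p,p-1}$. With $t_b\coloneqq2\pi b/p$ we therefore have $P(t)=\frac1p\sum_{b=0}^{p-1}P(t_b)R(t-t_b)$. The Cauchy--Schwarz inequality and the discrete Parseval identity yield $\frac1p\sum_b|R(t-t_b)|\leq\sqrt{pD}/D=\kappa$.
\end{proof}

For $\nu\in\{0,1\}$ let $k_\nu$ maximize $|S_\nu y(k)|$ over $k\in\{sj:j\in I_{0,p-1}\}$. By (\ref{eq:pairs}) this uses only the samples $y(sj)$, $j\in I_{0,p}$. Define
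\begin{equation}\label{eq:phi01}
 \gamma_\nu\coloneqq\frac{\Delta S_\nu y(k_\nu)}{S_\nu y(k_\nu)},\qquad \phi_\nu\coloneqq\arccos\big(\max\{-1,\min\{1,\gamma_\nu\}\}\big),
\end{equation}
with $\phi_\nu\coloneqq0$ if the denominator vanishes. This takes $\OO(p)$ operations and at most eight further samples.

\begin{thm}\label{thm:regular}
If $I$ is regular and $(\ref{eq:snr})$ holds, then $|\phi_\nu-\theta_*|\leq\Gamma$ for some $\nu\in\{0,1\}$.
\end{thm}
\begin{proof}
Put $H\coloneqq\|\x\|_G$ and $\beta_\nu\coloneqq|\varphi_\nu(\theta_*)|$. Regularity implies $\Gamma<\pi/(2\delta)$, and hence
\begin{equation}\label{eq:reg}
 \delta\rho<\frac1{20\kappa},\qquad \beta_\nu\geq\sin\frac{\delta\Gamma}2\geq10\delta\kappa\rho,\qquad \sin\theta_*\geq\sin\Gamma\geq20\rho.
\end{equation}
By Lemma \ref{lem:bernstein}(ii), every $\uu$ supported in $I$ satisfies
\begin{align}
 \|(\varphi_\nu-\varphi_\nu(\theta_*))\uu\|_G&\leq(e^{\delta\rho/2}-1)\|\uu\|_G\leq\frac{\beta_\nu}{10\kappa}\|\uu\|_G,\label{eq:m1}\\
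 \|(\cos-\cos\theta_*)\uu\|_G&\leq(\rho\sin\theta_*+\rho^2)\|\uu\|_G.\label{eq:m2}
\end{align}
Since $\rho>1/N$, (\ref{eq:snr}) and (\ref{eq:reg}) give
\begin{equation}\label{eq:sig}
 \sigma\leq H\rho^3\leq\frac{\beta_\nu H\rho^2}{10\kappa}\leq\frac{\beta_\nu H}{4000\kappa}.
\end{equation}

We first show that one of the denominators in (\ref{eq:phi01}) is large. As $j$ runs through $I_{0,p-1}$, $aj$ runs through all residues modulo $p$. By (\ref{eq:pairs}) and Lemma \ref{lem:bernstein}(i) and (iii), there is a $j$ with
\[
 \Big|G_\x\Big(sj-\frac\delta2\Big)\Big|\geq\frac H\kappa-\frac{\delta\rho H}2\geq\frac{39H}{40\kappa}.
\]
The real or the imaginary part of this value of $G_\x$ has modulus at least $0.68H/\kappa$. Let $\nu=0$ in the first case and $\nu=1$ otherwise. Then (\ref{eq:ops}), (\ref{eq:m1}) and (\ref{eq:sig}) yield
\[
 |S_\nu y(k_\nu)|\geq|S_\nu y(sj)|\geq(0.68-0.1)\frac{\beta_\nu H}\kappa-\sigma\geq\frac{\beta_\nu H}{2\kappa}.
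\]

On the other hand, (\ref{eq:ops}) and (\ref{eq:reg})--(\ref{eq:sig}) show that for every $k\in\ZZ$
\[
 |(\Delta-\cos\theta_*)S_\nu y(k)|\leq1.1\,\beta_\nu H(\rho\sin\theta_*+\rho^2)+2\sigma\leq1.2\,\beta_\nu H\rho\sin\theta_*.
\]
Dividing, we obtain $|\cos\phi_\nu-\cos\theta_*|\leq|\gamma_\nu-\cos\theta_*|\leq2.4\,\kappa\rho\sin\theta_*$. Finally, concavity of the sine on $[0,\pi]$ gives
\[
 |\cos\phi_\nu-\cos\theta_*|=2\sin\frac{\phi_\nu+\theta_*}2\,\sin\frac{|\phi_\nu-\theta_*|}2\geq\sin\theta_*\cdot\frac{|\phi_\nu-\theta_*|}\pi.
\]
Thus $|\phi_\nu-\theta_*|\leq2.4\pi\kappa\rho<\Gamma$.
\end{proof}

\subsection{Case 2: Singular Position}
If $I$ is singular, then $|\theta_*-r\pi/\delta|\leq\Gamma$ for some $r\in I_{0,\delta}$. For $\delta=1$ we simply set $\phi_2\coloneqq0$ and $\phi_3\coloneqq\pi$. For $\delta=p$ we have to select two of the $p+1$ possible values of $r$. Let $k$ maximize $|y(k)|$ over $k\in\{sj:j\in I_{0,p-1}\}$, and consider the polynomial
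\begin{equation}\label{eq:Q}
 Q(c)\coloneqq\big((\Delta-c)^2y\big)(k)=y(k)\,c^2-2\Delta y(k)\,c+\Delta^2y(k).
\end{equation}
Let $\phi_2,\phi_3$ be two angles in $\{r\pi/p:r\in I_{0,p}\}$ with the smallest values of $|Q(\cos\phi)|$. This takes $\OO(p)$ operations and at most four further samples.

\begin{thm}\label{thm:singular}
If $I$ is singular and $(\ref{eq:snr})$ holds, then $|\phi_\nu-\theta_*|\leq\Gamma$ for some $\nu\in\{2,3\}$.
\end{thm}
\begin{proof}
Only $\delta=p$ needs proof. Let $\phi=r\pi/p$, $r\in I_{0,p}$, satisfy $|\phi-\theta_*|\leq\Gamma$. For $l\in I$ we have $|\cos\theta_l-\cos\phi|\leq33\kappa\rho\leq p^3/N$, because $\kappa\leq\sqrt p$ and $M<p$. By (\ref{eq:ops}) and (\ref{eq:snr}),
\[
 |Q(\cos\phi)|\leq\frac{p^6}{N^2}\|\x\|_1+4\sigma\leq\frac{2p^6}{N^2}\|\x\|_1.
\]
Lemma \ref{lem:cond}(i), (\ref{eq:snr}) and (\ref{eq:large}) give
\[
 |y(k)|\geq\frac{\|\x\|_1}{Np^{13}}-\sigma\geq\frac{\|\x\|_1}{2Np^{13}}>0.
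\]
Using (\ref{eq:large}) again, $|Q(\cos\phi)|\leq4p^{19}N^{-1}|y(k)|<p^{-4}|y(k)|$.

The points $\cos(r\pi/p)$, $r\in I_{0,p}$, have mutual distances at least $2\sin^2\frac\pi{2p}\geq2/p^2$. The second divided difference of $Q$ at any three of them equals $y(k)$, so $|y(k)|\leq\frac34p^4\max|Q|$, with the maximum taken over these three points. Hence at most two of the points satisfy $|Q|<p^{-4}|y(k)|$. Since $\cos\phi$ is one of them, $\phi\in\{\phi_2,\phi_3\}$.
\end{proof}

\subsection{Computing and Comparing Candidates}
For $n\geq0$ let $W_n$ be the window with first index $\min\{nD,N-p\}$, and let
\begin{equation}\label{eq:list}
 \mathcal W\coloneqq\Big\{W_n:\ \Big|nD+\frac M2-\frac{N\phi_\nu}\pi\Big|\leq16\kappa M+D\text{ for some }\nu\in I_{0,3}\Big\}.
\end{equation}

\begin{lem}\label{lem:list}
We have $K\coloneqq|\mathcal W|=\OO(\eps^{-3/2})$. If $(\ref{eq:snr})$ holds, some window in $\mathcal W$ contains $I$.
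\end{lem}
\begin{proof}
Each $\nu$ contributes at most $32\kappa M/D+3=\OO(\eps^{-3/2})$ windows. Under (\ref{eq:snr}), Theorems \ref{thm:regular} and \ref{thm:singular} provide a $\nu$ with $|\mu+M/2-N\phi_\nu/\pi|\leq N\Gamma/\pi=16\kappa M$. For $n=\lfloor\mu/D\rfloor$ we thus have $W_n\in\mathcal W$. Moreover, $nD\leq\mu$ and $\mu+M-1\leq nD+p-1$. Together with $I\subset I_{0,N-1}$ this gives $I\subset W_n$.
\end{proof}

\begin{lem}\label{lem:solve}
For every window $W$ there is a unique $\uu^W\in\RR^N$ supported in $W$ with $F_{\uu^W}(sj)=y(sj)$ for $j\in I_{0,p-1}$. This vector and the values $F_{\uu^W}(sj)$, $j\in I_{0,2p-1}$, can be computed with $\OO(\PP(p))$ operations.
\end{lem}
\begin{proof}
The system is square, and it is regular by Lemma \ref{lem:unique}. Let $\uu$ be its solution and $A(z)\coloneqq\prod_{l\in W}(1-2c_lz+z^2)$. The identity $1+2\sum_{j\geq1}T_j(c)z^j=\frac{1-z^2}{1-2cz+z^2}$ gives, in formal power series,
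\[
 B(z)\coloneqq\frac{A(z)}{1-z^2}\Big(F_\uu(0)+2\sum_{j\geq1}F_\uu(sj)z^j\Big)=\sum_{l\in W}u_l\prod_{n\in W\setminus\{l\}}(1-2c_nz+z^2).
\]
The first expression determines the coefficients $b_0,\dotsc,b_{p-1}$ of $B$ from the data. The second shows that $\deg B\leq2p-2$ and $b_j=b_{2p-2-j}$, which determines the others. The roots of $A$ are simple, and evaluation at $z_l$ yields
\[
 u_l=(z_l-\bar z_l)\frac{B(z_l)}{A'(z_l)},\qquad l\in W.
\]

Let $w$ be the first index of $W$ and $q\coloneqq e^{\ii\pi s/N}$, so that $z_{w+r}=z_wq^r$. The polynomials $E_n(z)\coloneqq\prod_{r=0}^{n-1}(1-q^rz)$ satisfy $E_{2n}(z)=E_n(z)E_n(q^nz)$ and $E_{n+1}(z)=(1-q^nz)E_n(z)$. Hence $E_p$ costs $\OO(\PP(p))$ operations. Now $A$ is the product of $E_p(z_wz)$ and the polynomial with conjugate coefficients, and $B$ requires two more truncated products. Chirp transforms give all $B(z_l)$ and $A'(z_l)$, as well as the values
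\begin{equation}\label{eq:forward}
 F_\uu(sj)=\operatorname{Re}\Big(z_w^{\,j}\sum_{r}u_{w+r}\,(q^j)^r\Big).\qedhere
\end{equation}
\end{proof}

Our \emph{candidates} are the vectors $\uu^W$, $W\in\mathcal W$, and the zero vector. In a \emph{match} between two candidates $\uu,\vv$ we find $j\in I_{0,2p-1}$ with $|F_\uu(sj)-F_\vv(sj)|=\|\uu-\vv\|_*$ and read $y(sj)$. The candidate whose value at $sj$ is closer to $y(sj)$ wins, with ties broken arbitrarily. We pair the candidates, keep the winners and any unpaired candidate, and repeat until one is left.

\begin{lem}\label{lem:knockout}
This tournament takes $\OO(Kp)$ operations and at most $K$ further samples. Its winner $\x'$ satisfies
\[
 \|\x'-\x\|_1\leq3(K+1)^2N^3p^{23}\,\big(\|\uu-\x\|_*+\sigma\big)
\]
for every candidate $\uu$.
\end{lem}
\begin{proof}
There are at most $K$ matches, each costing $\OO(p)$ operations and one sample. Suppose that $\uu$ loses to $\vv$ at the index $j$, and let $e\coloneqq\|\uu-\x\|_*+\sigma$. Then $|F_\vv(sj)-y(sj)|\leq|F_\uu(sj)-y(sj)|\leq e$. Hence $\|\uu-\vv\|_*\leq2e$ and $\|\vv-\x\|_*+\sigma\leq3e$. So the minimum of $\|\cdot-\x\|_*+\sigma$ over the remaining candidates at most triples in each round. There are at most $\lceil\log_2(K+1)\rceil$ rounds, giving a total factor of at most $3(K+1)^2$. Since $\x'-\x$ is supported in the union of two windows, Lemma \ref{lem:cond}(ii) completes the proof.
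\end{proof}

\section{The Sparse DCT Algorithms}\label{sec:alg}
\subsection{The Sparse DCT for a Known Support Bound}
Algorithm \ref{alg:main} combines the procedures of Section \ref{sec:proc}.

\begin{algorithm}[ht]
\caption{Sparse inverse DCT-II of arbitrary length}
\label{alg:main}
\begin{algorithmic}[1]
\Require $N$, the bound $M$, $\eps\in[M^{-2/5},1]$, and access to the data.
\State Choose $p$, $\delta$ and $s$ as in Section \ref{sec:prog}.
\State If $N\leq p$, read all samples and return their inverse DCT-II.\label{line:dense}
\State Read $y(sj)$ for $j\in I_{0,p}$.\label{line:read}
\State Compute $\phi_0,\phi_1$ by (\ref{eq:phi01}).\label{line:reg}
\State If $\delta=1$, set $\phi_2\gets0$, $\phi_3\gets\pi$; otherwise compute $\phi_2,\phi_3$ from (\ref{eq:Q}).\label{line:sing}
\For{$W$ in the list $\mathcal W$ from (\ref{eq:list})}
\State Compute $\uu^W$ and $F_{\uu^W}(sj)$, $j\in I_{0,2p-1}$, by Lemma \ref{lem:solve}.
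\EndFor
\State Run the tournament on these vectors and the zero vector.\label{line:tour}
\Ensure The winner $\x'$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $1\leq M\leq N$ and $\eps\in[M^{-2/5},1]$. On any data, Algorithm $\ref{alg:main}$ reads at most $(1+\eps)M+\OO(M^{3/5})$ samples and performs
\[
 \OO\big(\eps^{-3/2}\,\PP(M)\big)=\OO\big(\eps^{-3/2}M\log2M\big)
\]
operations. If $\x\in\RR^N$ has support length at most $M$ and the data are exact, it returns $\x$.
\end{thm}
\begin{proof}
Choosing the parameters costs $\OO(M)$ operations, and $p=\OO(M)$. If $N\leq p$, line \ref{line:dense} reads at most $p$ samples. The inverse DCT-II is the real part of a polynomial of degree less than $N$, evaluated at the geometric progression $(e^{\ii\theta_l})_l$, so it costs $\OO(\PP(M))$ operations.

Let $N>p$. Line \ref{line:read} reads at most $p+1$ samples, lines \ref{line:reg} and \ref{line:sing} at most $12$, and line \ref{line:tour} at most $K$. By Lemma \ref{lem:list}, $K=\OO(\eps^{-3/2})=\OO(M^{3/5})$, so the sampling bound follows from (\ref{eq:p}). By Lemmas \ref{lem:solve} and \ref{lem:knockout} the runtime is $\OO(p+K\PP(p))=\OO(\eps^{-3/2}\PP(M))$.

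Now let $\sigma=0$. If $\x=\mathbf 0$, then $\x$ is a candidate. Otherwise (\ref{eq:snr}) holds, so some $W\in\mathcal W$ contains the support of $\x$, and $\uu^W=\x$ by uniqueness. In both cases Lemma \ref{lem:knockout} with $\uu=\x$ gives $\x'=\x$.
\end{proof}

A dimension count shows that the sampling bound is nearly optimal.

\begin{lem}\label{lem:lower}
A deterministic algorithm that recovers all vectors of support length at most $M$ from exact data reads at least $M$ samples on each of them. If its sample positions are fixed in advance and $N\geq2M$, it reads at least $2M$ samples.
\end{lem}
\begin{proof}
Suppose that fewer than $M$ samples are read on an input $\x$ supported in an interval $I$ of length $M$. Some $\vv\neq\mathbf 0$ supported in $I$ has vanishing DCT-II at these positions, so the algorithm behaves identically on $\x$ and $\x+\vv$. Similarly, fewer than $2M$ fixed samples vanish on some $\vv\neq\mathbf 0$ supported in $I_{0,2M-1}$. Such a $\vv$ is the difference of two vectors of support length at most $M$.
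\end{proof}

\begin{rem}
Choosing $\eps=(\log M)^{-1/3}$ for large $M$ gives $M+o(M)$ samples and $\OO(M\log^{3/2}M)$ operations. Faster polynomial multiplication carries over directly. The recent preprint \cite{OAI} computes the DFT of every length $n$ with $\OO(n(\log n)^{1-\beta})$ operations, $\beta=10^{-13}$, in exact complex arithmetic with the required roots of unity supplied. Granting that result, $\eps=(\log M)^{-\beta/3}$ yields $M+o(M)$ samples and $\OO(M(\log M)^{1-\beta/2})$ operations simultaneously. No other statement in this paper depends on \cite{OAI}.
\end{rem}

\subsection{The Sparse DCT Adapted to the Actual Support Length}
If $M$ overestimates $m$, the factor $\log2M$ can be reduced to $\log2m$. We guess $m$ by repeated squaring, as in Chan's convex hull algorithm \cite{Chan}, and verify each guess on the progression belonging to $M$.

\begin{thm}\label{thm:output}
Let $1\leq M\leq N$ and $\eps\in[M^{-2/5},1]$. There is a deterministic algorithm that recovers every $\x\in\RR^N$ of unknown support length $m\leq M$ from at most $(1+\eps)M+\OO(M^{3/5})$ exact samples of $\cxx$ with $\OO(\eps^{-3/2}M\log2m)$ operations.
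\end{thm}
\begin{proof}
Choose $p$ and $s$ for $M$ and $\eps$, and read $y(sj)$ for $j\in I_{0,p-1}$. For $m'=2,4,16,\dotsc,2^{2^i},\dotsc$, as long as $m'\leq\sqrt M$, run Algorithm \ref{alg:main} with $(m',1)$ in place of $(M,\eps)$. This takes $\OO(m')$ samples and $\OO(m'\log m')$ operations and returns a vector $\uu$ on an interval of length $\OO(m')$.

If $\uu$ has support length at most $m'$, compute $F_\uu(sj)$, $j\in I_{0,p-1}$, from (\ref{eq:forward}) in blocks of $m'$ consecutive values of $j$. Each block is a chirp transform, so this costs $\OO(M\log m')$ operations. If all values agree with $y(sj)$, return $\uu$. This is correct by Lemma \ref{lem:unique}, since $\x-\uu$ has at most $M+\sqrt M\leq(1+\eps)M<p$ nonzero entries.

By Theorem \ref{thm:main}, every guess $m'\geq m$ is accepted. Hence all guesses that are tried satisfy $m'\leq\max\{2,m^2\}$. Their logarithms grow geometrically, so together they cost $\OO(M\log2m)$ operations. They need $\OO(\sqrt M)$ additional samples in total.

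If no guess is accepted, then $M<4$ or $m>M^{1/4}$, so $\log2M=\OO(\log2m)$. In this case we run Algorithm \ref{alg:main} with $(M,\eps)$, reusing the samples $y(sj)$. Theorem \ref{thm:main} gives the claimed bounds.
\end{proof}

\section{Noisy Data}\label{sec:noise}
Algorithm \ref{alg:main} uses no noise threshold and can be applied to perturbed data without change.

\begin{thm}\label{thm:noise}
There is an absolute constant $C$ with the following property. Let $\x\in\RR^N$ have support length at most $M$, and let $\bfeta\in\RR^N$ be arbitrary. Then the output of Algorithm $\ref{alg:main}$, run in exact arithmetic on the data $\cxx+\bfeta$, satisfies
\[
 \|\x'-\x\|_2\leq N^C\|\bfeta\|_\infty.
\]
\end{thm}
\begin{proof}
If $N\leq p$, orthogonality gives $\|\x'-\x\|_2=\|\bfeta\|_2\leq\sqrt N\|\bfeta\|_\infty$. Let $N>p$, and note that $\|\uu\|_*\leq\|\uu\|_1$ for all $\uu$. If (\ref{eq:snr}) holds, some $W\in\mathcal W$ contains the support of $\x$, and Lemma \ref{lem:cond}(i) gives $\|\uu^W-\x\|_*\leq Np^{13}\sigma$. If (\ref{eq:snr}) fails, the zero candidate satisfies $\|\mathbf 0-\x\|_*\leq M\|\x\|_\infty\leq MN^3\sigma$. In both cases some candidate $\uu$ has $\|\uu-\x\|_*\leq N^{14}\sigma$. The claim follows from Lemma \ref{lem:knockout}, since $K=\OO(N)$, $100<p<N$ and $\sigma=\sqrt N\|\bfeta\|_\infty$.
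\end{proof}

Thus $b+\OO(\log N)$ correct binary places in the samples suffice for an error of at most $2^{-b}$. The exponent $C$ and the other constants obtained here are large. We have not analyzed rounding errors or carried out numerical experiments, and we make no claim about practical performance relative to \cite{BP2}.

{\small
\begin{thebibliography}{99}
\bibitem{BHP} R.~C. Baker, G.~Harman, and J.~Pintz. The difference between consecutive primes, II. \emph{Proc. London Math. Soc.}, 83:532--562, 2001.
\bibitem{BT} G.~Baszenski and M.~Tasche. Fast polynomial multiplication and convolutions related to the discrete cosine transform. \emph{Linear Algebra Appl.}, 252:1--25, 1997.
\bibitem{BP1} S.~Bittens and G.~Plonka. Sparse fast DCT for vectors with one-block support. arXiv:1803.05207, 2018.
\bibitem{BP2} S.~Bittens and G.~Plonka. Real sparse fast DCT for vectors with short support. arXiv:1807.07397, 2018.
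\bibitem{Bl} L.~Bluestein. A linear filtering approach to the computation of discrete Fourier transform. \emph{IEEE Trans. Audio Electroacoust.}, 18:451--455, 1970.
\bibitem{BS} A.~Bostan and \'E.~Schost. Polynomial evaluation and interpolation on special sets of points. \emph{J. Complexity}, 21:420--446, 2005.
\bibitem{Chan} T.~M. Chan. Optimal output-sensitive convex hull algorithms in two and three dimensions. \emph{Discrete Comput. Geom.}, 16:361--368, 1996.
\bibitem{CKPS} X.~Chen, D.~M. Kane, E.~Price, and Z.~Song. Fourier-sparse interpolation without a frequency gap. arXiv:1609.01361, 2016.
\bibitem{DL} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{GGRRW} A.~Gilbert, A.~Gu, C.~R\'e, A.~Rudra, and M.~Wootters. Sparse recovery for orthogonal polynomial transforms. arXiv:1907.08362, 2019.
\bibitem{HIKP} H.~Hassanieh, P.~Indyk, D.~Katabi, and E.~Price. Nearly optimal sparse Fourier transform. In \emph{Proc. STOC}, 2012.
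\bibitem{KL} E.~Kaltofen and Y.~N. Lakshman. Improved sparse multivariate polynomial interpolation algorithms. In \emph{Proc. ISSAC}, 1988.
\bibitem{LS} Y.~N. Lakshman and B.~D. Saunders. Sparse polynomial interpolation in nonstandard bases. \emph{SIAM J. Comput.}, 24:387--397, 1995.
\bibitem{LLMWX} S.~Li, S.~Liu, L.~Ma, Y.~Wan, and C.~Xing. Quasi-linear time decoding of RS and AG codes for burst errors up to the Singleton bound. arXiv:2503.05062, 2025.
\bibitem{OAI} OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint, \url{github.com/openai/math}, 2026.
\bibitem{PW} G.~Plonka and K.~Wannenwetsch. A deterministic sparse FFT algorithm for vectors with small support. \emph{Numer. Algorithms}, 71:889--905, 2016.
\bibitem{PT} D.~Potts and M.~Tasche. Sparse polynomial interpolation in Chebyshev bases. \emph{Linear Algebra Appl.}, 441:61--87, 2014.
\bibitem{RV} R.~M. Roth and P.~O. Vontobel. List decoding of burst errors. arXiv:0808.2837, 2008.
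\end{thebibliography}
}
\end{document}
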